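# Ranks Suffice for Anytime Best Arm Identification with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification when the learner can only compare rewards with one another, and knows neither the sampling budget nor the family of reward distributions. We show that with many arms these three restrictions together cost nothing to first order. For every regular family with monotone likelihood ratio, the inverse minimax rate under the Kullback–Leibler version of the risk measure $H_1$ is $\log K+O(1)$. The lower bound holds for algorithms that know the family and the budget. The upper bound is attained by Ordinal Rejects, an explicit anytime algorithm that uses only ranks. On arbitrary stochastically ordered arms, with no moment assumption, a second tuning of the algorithm is within a universal constant of Successive Rejects run on the best monotone transformation of the rewards.

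## 1 Introduction

In best arm identification (BAI), a learner draws $T$ samples adaptively from distributions $\boldsymbol P=(P_1,\dots,P_K)$ and then recommends an arm $J(T)$. An algorithm is *anytime* if it does not use $T$. Komiyama, Jang and Honda (2025) gave an anytime algorithm for Gaussian arms with a minimax guarantee up to a constant factor. They remark that it does not use the variance. Indeed, its choices are unchanged when all rewards pass through an increasing affine map.

We ask how far this invariance can be pushed. *Can an algorithm be invariant under every increasing map, so that it sees only ranks, and still keep the optimal rate?*

The question matters because the scale on which rewards are recorded is often arbitrary. Exponentiating Gaussian rewards preserves both the best arm and the available information. Yet any algorithm that draws every arm and recommends the largest empirical mean then has error exponent zero. With probability $e^{-O(\log^2T)}$, the first reward of a suboptimal arm exceeds $T^2$ while all rewards of the best arm stay below $T$.

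**Summary of our results:**

- We bound the rate of algorithms that know both the budget and the reward family (Section 2).
- We give a rank-based rejection rule that, among many arms, protects the best arm at nearly the full Kullback–Leibler (KL) rate (Section 3).
- We build an anytime algorithm from this rule. Its inverse rate for $H_1$ is optimal up to an additive constant. Suitably tuned, it is also optimal to first order for a class of rank-weighted risk measures (Section 4).
- We compare it, instance by instance, with Successive Rejects (SR) run on the most favorable scale (Section 5).

### 1.1 Minimax optimality

Write $Fu=\int u\,dF$, and let $D(\cdot\Vert\cdot)$ be the KL divergence. We write $G\preceq F$ if $Gu\le Fu$ for every bounded nondecreasing $u$.

**Definition 1** (Ordered instance, ordinal algorithm). An instance is *ordered* if its arms can be ranked as $P_{(1)}\succeq\dots\succeq P_{(K)}$ with $P_{(1)}\ne P_{(2)}$. We fix such a ranking and call its first arm $i^*$. An algorithm is *ordinal* if it uses rewards only through the signs of their pairwise differences.

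When the means are finite, $i^*$ is the arm with the largest mean.

**Definition 2** (Regular family). Let $(F_\theta)_{\theta\in\Theta}$ be mutually absolutely continuous laws on $\mathbb R$, indexed by a nondegenerate interval, with $D(F_\theta\Vert F_{\theta'})$ jointly continuous. The family is *$\kappa$-regular* if, for all $\theta<\theta'$:

1. $\xi=\log(dF_{\theta'}/dF_\theta)$ has a nondecreasing version;
2. the variances of $\xi$ under the laws proportional to $e^{t\xi}dF_\theta$, $0\le t\le1$, are positive, finite, and within a factor $\kappa$ of one another.

Gaussian arms with a common variance and unrestricted means are $1$-regular. So is any strictly increasing image of them, such as log-normal arms.

A one-parameter exponential family with nondecreasing sufficient statistic is regular on each compact interval inside its open natural parameter space. This covers Bernoulli, Poisson, exponential and Pareto arms. Logistic and Laplace location families are regular on bounded intervals, because $\xi$ is then uniformly bounded. Every instance from a regular family with a unique best arm is ordered.

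**Definition 3** (Rate). The exponent of an algorithm $\mathcal A$, and its rate on a family for a risk measure $H$, are
$$
E_{\mathcal A}(\boldsymbol P)=\liminf_{T\to\infty}\frac1T\log\frac1{\mathbb P[J(T)\ne i^*]},
\qquad
R_{\mathcal A}=\inf_{\boldsymbol P}H(\boldsymbol P)E_{\mathcal A}(\boldsymbol P).
$$
The infimum is over instances from the family with a unique best arm.

Let $D_j=D(P_{(j)}\Vert P_{(1)})$. Given weights $v_2\ge\dots\ge v_K>0$, we consider
$$
H_1(\boldsymbol P)=\sum_{j=2}^K\frac1{D_j},
\qquad
H_v(\boldsymbol P)=\max_{2\le j\le K}\frac1{v_jD_j}.
$$
For unit-variance Gaussian arms, $D_j=\Delta_{(j)}^2/2$, so this $H_1$ is twice the usual one. The weights $v_j=1/j$ correspond to $H_2$, and $v_j=1$ corresponds to the smallest gap.

### 1.2 Large deviation

Call a function *admissible* if it is positive and bounded away from $0$ and $\infty$. For real $m\ge1$, we measure how far $G$ lies below $F$ by
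$$
d_m(G,F)=\sup_{r\text{ admissible, nondecreasing}}\{-\log Fr^{-m}-m\log Gr\}.
\tag{1}
$$
This is the Chernoff exponent for comparing $n$ samples of $F$ with $mn$ samples of $G$, optimized over monotone transformations of the rewards.

**Lemma 1** (Properties of $d_m$).

(a) $d_m(G,F)$ is nondecreasing in $m$ and nonincreasing in $G$ for $\preceq$. It lies in $[0,D(G\Vert F)]$, and it is positive if $G\preceq F$ and $G\ne F$.

(b) With $r$ ranging as in (1),
$$e^{-d_m(G,F)/(m+1)}=\inf_r\frac{Fr^{-m}+mGr}{m+1}.$$

(c) In a $\kappa$-regular family, $d_m(F_\theta,F_{\theta'})\ge(1-\frac{\kappa}{m+1})D(F_\theta\Vert F_{\theta'})$ for $\theta<\theta'$.

Let $Q_i$ be the empirical distribution of $n$ samples of arm $i$. Since $D(Q_i\Vert P_i)$ is usually infinite, we use the *deviation*
$$
c_i=\sup_{u\text{ admissible, monotone}}\{Q_i\log u-\log P_iu\}\ \ge0,
\tag{2}
$$
where $u$ may be nondecreasing or nonincreasing.

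**Lemma 2** (Large deviation). For independent samples from arbitrary distributions and any $x>0$,
$$
\limsup_{n\to\infty}\frac1n\log\mathbb P\Big[\sum_{i=1}^Kc_i\ge x\Big]\le-x.
$$

These lemmas are proved in Appendices A and B.

### 1.3 Related work

**Minimax rates.** SR is due to Audibert, Bubeck and Munos (2010). Carpentier and Locatelli (2016) showed that its factor $\log K$ is necessary, and Komiyama, Tsuchiya and Honda (2022) formulated the minimax rate for general risk measures.

The closest result to ours is that of Khair and Komiyama (2026). For Gaussian arms and a known budget, they show that a retuned SR attains a $1-O(1/\log K)$ fraction of the optimal $H_1$ rate. They leave optimality beyond Gaussian arms open. We reach the same order of precision for every regular family, without the budget, the family or the numerical rewards.

Barrier, Garivier and Stoltz (2023) analyze mean-based SR in exponential and nonparametric models, with upper and lower bounds that do not match. The anytime guarantees of Zhao et al. (2023) and Komiyama, Jang and Honda (2025) assume sub-Gaussian rewards and lose constant factors.

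**Ranks and unknown families.** Selection by ranks is classical (Lehmann, 1963). In hypothesis testing, ranks can retain full local efficiency and full Bahadur efficiency (Hájek, 1962, 1974). Bandits with ordinal feedback were studied by Szörényi et al. (2015) and by Xu, Honda and Sugiyama (2019), with sample complexity and regret as criteria. Baudry, Kaufmann and Maillard (2020) obtain optimal regret without knowing which exponential family generates the rewards. These works do not address the minimax error exponent.

## 2 Characterizing the benchmark

Our benchmark is an algorithm that sees the numerical rewards and may depend on $T$ and on the family. Let $L_K=\sum_{j=1}^{K-1}1/j$.

**Theorem 3** (Lower bound). On every regular family, every such algorithm satisfies
$$
\frac1{R_{\mathcal A}}\ge L_K\quad\text{for }H_1,
\qquad
\frac1{R_{\mathcal A}}\ge\sum_{j=3}^Kv_j\quad\text{for }H_v.
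$$

The proof is in Appendix C. It follows the change of measure of Carpentier and Locatelli, with a hierarchy of alternatives as in Khair and Komiyama. Two difficulties stand in the way of matching it.

**Scale issue.** The bound has the full KL divergence as its constant. Attaining it calls for the log-likelihood ratio as a test statistic, and the learner does not know this function. A pilot sample of size $o(T)$ cannot supply it, since a pilot can mislead with probability $e^{-o(T)}$.

**Horizon issue.** The guarantee of the doubling trick loses a constant factor. So does the vote over batches in the Pooled Allocation algorithm of Komiyama, Jang and Honda. We can afford neither loss.

## 3 Addressing the scale issue

We do not estimate the likelihood ratio. Instead, we reject an arm that looks no better than most other arms under *all* monotone statistics at once. For two arms with equally many samples, define
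$$
V(i,l)=\sup_\psi\{Q_i\log(1+\psi)+Q_l\log(1-\psi)\},
\tag{3}
$$
where $\psi$ is nondecreasing and $\sup|\psi|<1$. This nonnegative quantity measures the evidence against $P_i\preceq P_l$, and it depends only on ranks. Statistics of this kind go back to Brunk et al. (1966). Section 7 explains how to compute it.

> **Algorithm 1: Reject$(S,\varepsilon)$**
>
> Input: a set $S$ of $j\ge2$ arms with equally many samples, and $\varepsilon\in(0,1/10]$.
>
> 1. Set $h=\lceil\varepsilon j\rceil$.
> 2. For $i\in S$, let $s_i$ be the minimum of $\varepsilon^2$ and the $h$-th largest of $(V(i,l))_{l\in S}$.
> 3. For $i\in S$, let $\tau_i=\min\{x:Q_i(-\infty,x]\ge1-\varepsilon\}$.
> 4. Reject the arm with the lexicographically smallest $(s_i,\tau_i,i)$.

Scoring a candidate by an order statistic of pairwise discrepancies is a familiar device in robust estimation (Hsu and Sabato, 2016). The cap and the tie-break handle large gaps, which the bounded statistic $V$ cannot measure.

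The analysis rests on the following inequality, proved in Appendix D. Its essential feature is that $c_b$ has coefficient one.

**Lemma 4** (Comparison). Let $b,l$ be arms, $m\ge1$, $\varepsilon\in(0,1/10]$ and $s\in[0,\varepsilon^2]$. Suppose that either

- (i) $V(b,l)\le s$, or
- (ii) $s=\varepsilon^2$ and $\tau_b\le\tau_l$.

Then
$$
(1-3\varepsilon)\,d_m(P_l,P_b)\le c_b+m\varepsilon^{-3}(c_l+s).
$$

The large coefficient of the last term is harmless among many arms, because a given total deviation can substantially distort only a few of them.

**Theorem 5** (Cost of rejecting the best arm). Let the instance be ordered, and put $k=\lceil(1-2\varepsilon)j\rceil$. If Algorithm 1 rejects $i^*$ from a set $S$ of $j$ arms, then for every $m\ge1$,
$$
\sum_{i\in S}c_i\ \ge\ \frac{(1-3\varepsilon)\,d_m(P_{(k)},P_{(1)})}{1+3m/(\varepsilon^4j)}.
$$

*Proof.* Write $b=i^*$ and $c_S=\sum_{i\in S}c_i$, which we may assume finite. Since $h<\varepsilon j+1$, we have $j-2h+2\ge k\ge2$.

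If $P_i\preceq P_l$, then $(1+P_i\psi)(1-P_l\psi)\le1-(P_i\psi)^2\le1$ for every $\psi$ in (3). Applying (2) to $1+\psi$ and $1-\psi$ therefore gives
$$
V(i,l)\le c_i+c_l\qquad\text{whenever }P_i\preceq P_l.
\tag{4}
$$

Call $l\in S$ *accurate* if $c_l\le c_S/h$. At most $h-1$ arms are inaccurate. Let $a$ be the worst accurate arm in the true ranking. By (4), $V(a,l)\le2c_S/h$ for every accurate $l$. Hence $s_b\le s_a\le2c_S/h$.

Call $l$ a *witness* if (i) or (ii) of Lemma 4 holds with $s=s_b$. If $s_b<\varepsilon^2$, then (i) fails for at most $h-1$ arms. If $s_b=\varepsilon^2$, then all scores are equal, so the tie-break gives (ii) for every arm.

Consequently, the $2h-1$ worst arms of $S$ include an accurate witness $l$. Its true rank is at least $j-2h+2\ge k$, so $P_l\preceq P_{(k)}$. Lemmas 1(a) and 4 yield
$$
(1-3\varepsilon)d_m(P_{(k)},P_{(1)})
\le c_S+m\varepsilon^{-3}\,\frac{3c_S}h
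\le\Big(1+\frac{3m}{\varepsilon^4j}\Big)c_S.\qquad\square
$$

## 4 Addressing the horizon issue

We repeat short elimination runs and award each winner a token. Tokens of different arms are then canceled, an idea borrowed from the majority algorithm of Boyer and Moore (1991). Here a fresh two-arm experiment decides each cancellation, so the best arm loses a token only by failing an experiment.

> **Algorithm 2: Ordinal Rejects (OR)**
>
> Input: $\varepsilon_2,\dots,\varepsilon_K\in(0,1/10]$ and $w_2\ge\dots\ge w_K>0$.
>
> For epochs $n=1,2,\dots$:
>
> 1. *Run.* Start with $S=[K]$ and no samples. For $j=K,\dots,2$, bring each arm of $S$ to $\lceil nw_j\rceil$ samples and remove the arm chosen by Reject$(S,\varepsilon_j)$. Give the survivor a token labeled $n$.
> 2. *Duels.* While two different arms hold tokens, draw $\lceil nw_2\rceil$ fresh samples from each and apply Reject to this pair with $\varepsilon_2$. The rejected arm discards its newest token.
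> 3. Recommend the unique arm holding tokens until the next epoch is complete.

Algorithm 2 is ordinal and anytime. Put
$$
k_j=\lceil(1-2\varepsilon_j)j\rceil,\qquad W=5w_2+\sum_{j=2}^Kw_j.
$$

**Theorem 6** (Exponent on every ordered instance). For every ordered $\boldsymbol P$,
$$
E_{\rm OR}(\boldsymbol P)\ge\frac1W\min_{2\le j\le K}w_j\gamma_j,
\qquad
\gamma_j=\sup_{m\ge1}\frac{(1-3\varepsilon_j)\,d_m(P_{(k_j)},P_{(1)})}{1+3m/(\varepsilon_j^4j)}>0.
$$

*Proof.* Call each run or duel a *test*, and say that a test *fails* if it rejects $i^*$. Fix a finite $a$ with $0<a<\min_jw_j\gamma_j$.

*One test.* Generate in advance an independent reward stream for every arm and every test. Suppose a test in epoch $n$ rejects $i^*$ from $j$ arms. By Theorem 5, the first $\lceil nw_j\rceil$ entries of its $K$ streams satisfy $\sum_ic_i\ge\gamma_j$. Lemma 2 and a union bound over $j$ give a constant $B$, independent of $n$, such that the test fails with probability at most $Be^{-an}$ conditionally on all earlier tests.

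*Number of samples.* Each duel destroys a token, so the first $n$ epochs contain at most $n$ duels. They use at most
$$
\sum_{t=1}^n\Big[t\Big(w_2+\sum_{j=2}^Kw_j\Big)+K\Big]+2n(nw_2+1)
=\frac{Wn^2}2+O(n)
$$
samples. Thus at least $n_T=(1-o(1))\sqrt{2T/W}$ epochs are complete at time $T$, where $n_T$ is deterministic.

*Probability of error.* Suppose that $i^*$ holds no token at the end of epoch $n$. For each $t\le n$, either run $t$ failed, or $i^*$ lost token $t$ in a failed duel. This assigns to each $t$ a distinct failed test, among the first $2n$ tests, whose epoch is at least $t$.

There are at most $(2n)^n$ such assignments. The epoch of a test is determined by the earlier tests. Successive conditioning therefore bounds the probability of each assignment by $\prod_{t\le n}Be^{-at}$. Hence
$$
\mathbb P[J(T)\ne i^*]\le\sum_{n\ge n_T}(2nB)^ne^{-an^2/2}=e^{-aT/W+o(T)}.
$$
Letting $a\uparrow\min_jw_j\gamma_j$ completes the proof. $\square$

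Given $\kappa\ge1$ and $v$, we now choose
$$
\varepsilon_j=\tfrac1{10}j^{-1/6},\qquad w_j=(1+10^6\kappa j^{-1/6})\,v_{k_j}.
\tag{5}
$$
These weights are nonincreasing because $k_j$ is nondecreasing.

**Theorem 7** (Ranks suffice). There is a universal constant $C$ such that Algorithm 2 with (5) satisfies, simultaneously on all $\kappa$-regular families,
$$
\frac1{R_{\rm OR}}\le W\le\sum_{j=2}^Kv_j\,(1+C\kappa j^{-1/6})\qquad\text{for }H_v.
$$
In particular, take $v_j=1/(j-1)$, and let $R^*$ be the optimal $H_1$ rate among algorithms that know the family and the budget. Then
$$
L_K\ \le\ \frac1{R^*}\ \le\ \frac1{R_{\rm OR}}\ \le\ L_K+7C\kappa\qquad\text{for }H_1.
$$

*Proof.* In Theorem 6, take $m=\kappa/\varepsilon_j$. Since $\varepsilon_j^6j=10^{-6}$, Lemma 1(c) gives
$$
\gamma_j\ge\frac{(1-4\varepsilon_j)D_{k_j}}{1+3\cdot10^6\kappa\varepsilon_j}
\ge\frac{D_{k_j}}{1+10^7\kappa\varepsilon_j}.
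$$
Thus $w_j\gamma_j\ge v_{k_j}D_{k_j}\ge1/H_v$, and $E_{\rm OR}\ge1/(WH_v)$.

Both $W$ and its claimed bound are linear in $v$. Every nonincreasing $v$ is a nonnegative combination of the sequences $v_j=\mathbf 1[j\le N]$, $2\le N\le K$, so it suffices to check these. If $k_j\le N$, then $j\le5N/4$, and hence
$$j\le N+j^{5/6}/5\le N+N^{5/6}/4.$$
Also $\sum_{j\le5N/4}j^{-1/6}\le\frac32N^{5/6}$. It follows that
$$
W\le5(1+10^6\kappa)+(N-1)+\big(\tfrac14+\tfrac32\cdot10^6\kappa\big)N^{5/6}
\le N-1+10^7\kappa N^{5/6}.
$$
Since $N^{5/6}\le2\sum_{j=2}^Nj^{-1/6}$, the first claim holds with $C=2\cdot10^7$.

By Lemma 1, $D_j=\lim_{m\to\infty}d_m(P_{(j)},P_{(1)})$ is nondecreasing in $j$. So $(j-1)/D_j\le H_1$, which means $H_v\le H_1$ for $v_j=1/(j-1)$. The second claim now follows from $\sum_{j\ge2}j^{-1/6}/(j-1)\le7$ and Theorem 3. $\square$

**Remark 1** (No knowledge of the family). The only family-related input is an upper bound $\kappa$, and it can be removed. With $\kappa=1+\sqrt{\log K}$, the algorithm depends on $K$ alone, and $R_{\rm OR}/R^*\to1$ for $H_1$ on every regular family.

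**Remark 2** (Other risk measures). For any nonincreasing sequence with $\sum_jv_j=\infty$, the bounds of Theorems 3 and 7 agree to first order as $K\to\infty$. For example, $v_j=1$ gives the inverse rate $K+O(\kappa K^{5/6})$.

## 5 Rate of successive rejects on the best scale

We next compare exponents on individual instances. Let $\phi$ be nondecreasing and almost surely finite under each arm. Let ${\rm SR}_\phi$ be SR applied to the rewards $\phi(X)$, with ties broken uniformly at random. When $j$ arms remain, it brings each to $n_j=\lceil(T-K)/(j\,\overline{\log}K)\rceil$ samples and removes the smallest empirical mean. Here $\overline{\log}K=\frac12+\sum_{j=2}^K1/j$.

Define $E^*_{\rm SR}(\boldsymbol P)=\sup_\phi E_{{\rm SR}_\phi}(\boldsymbol P)$. This competitor knows the budget and chooses its scale with knowledge of the instance.

**Theorem 8** (Comparison with SR).

(a) On every ordered instance,
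$$E^*_{\rm SR}(\boldsymbol P)\le\min_{2\le j\le K}\frac{d_{j-1}(P_{(j)},P_{(1)})}{j\,\overline{\log}K}.$$

(b) With $\varepsilon_j=1/10$ and $w_j=1/j$, we have $E_{\rm OR}(\boldsymbol P)\ge c\,E^*_{\rm SR}(\boldsymbol P)$ on every ordered instance, for a universal $c>0$.

(c) With (5) and $v_j=1/(j-1)$, we have $E_{\rm OR}(\boldsymbol P)\ge(1-O(\kappa/\log K))\,E^*_{\rm SR}(\boldsymbol P)$ uniformly over instances from $\kappa$-regular families.

The proof is in Appendix E. For Gaussian arms, Komiyama, Jang and Honda showed that the exact exponent of SR is $1/(H_3\,\overline{\log}K)$, where $H_3$ is their complexity measure. By (c), Ordinal Rejects attains at least a $1-O(1/\log K)$ fraction of this exponent on every instance, even after an unknown increasing distortion of the rewards.

## 6 Conclusion

With many arms, the optimal error exponent requires neither the budget, nor the reward family, nor the reward values, to first order. A rare event can distort only a few arms, and the remaining arms act as a reference sample against which every monotone statistic can be checked. It remains to determine whether the additive overhead can be made small, and whether the full KL constant is attainable without a monotone likelihood ratio.

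## 7 For practitioners

The statistic (3) is cheap to compute. Put $\pi=(1+\psi)/2$. Then (3) maximizes the Bernoulli likelihood of the label "this sample came from arm $i$" over nondecreasing $\pi$, which is solved by pooling adjacent violators (Ayer et al., 1955).

Sort the $2n$ samples and group equal values into blocks. Merge adjacent blocks whenever the fraction of samples from arm $i$ decreases from one to the next. If the final blocks contain $a_t$ samples of arm $i$ and $b_t$ samples of arm $l$, then
$$
V(i,l)=\frac1n\sum_t\Big(a_t\log\frac{2a_t}{a_t+b_t}+b_t\log\frac{2b_t}{a_t+b_t}\Big).
$$
One call to Algorithm 1 thus takes $O(j^2n\log(2n))$ time. The constants in (5) were chosen to keep the proofs short, and we do not recommend them for deployment.

## Appendix A. Proof of Lemma 1

The supremum in (1) is unchanged if we allow any nondecreasing $r:\mathbb R\to[0,\infty]$ for which both integrals are finite. To see this, clip $r$ to $[1/N,N]$ and apply dominated convergence.

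(a) Write $r=e^{\phi/m}$. The quantity $m\log Ge^{\phi/m}$ is nonincreasing in $m$ by Jensen's inequality, and it is nondecreasing in $G$. This gives both monotonicity claims.

The choice $r=1$ gives $d_m\ge0$. The variational inequality $G\log u-\log Fu\le D(G\Vert F)$, applied to $u=r^{-m}$, gives
$$
-\log Fr^{-m}\le D(G\Vert F)+mG\log r\le D(G\Vert F)+m\log Gr.
$$
If $G\preceq F$ and $G\ne F$, some upper half-line $B$ has $F(B)>G(B)$. Along $r=1+z\mathbf 1_B$, the objective in (1) has derivative $m(F(B)-G(B))>0$ at $z=0$.

(b) Replace $r$ by $zr$ and use $\min_{z>0}(z^{-m}x+mzy)=(m+1)(xy^m)^{1/(m+1)}$.

(c) Let $\Lambda(t)=\log F_\theta e^{t\xi}$, $D=D(F_\theta\Vert F_{\theta'})$ and $\alpha=1/(m+1)$. Then $\Lambda(0)=\Lambda(1)=0$ and $\Lambda'(0+)=-D$, and $\Lambda''$ is the variance in Definition 2. Taylor's formula gives
$$
D\ge\tfrac12\inf\Lambda'',\qquad
\Lambda(\alpha)\le-\alpha D+\tfrac12\alpha^2\sup\Lambda''\le-\alpha(1-\kappa\alpha)D.
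$$
For $r=e^{\alpha\xi}$, both $F_{\theta'}r^{-m}$ and $F_\theta r$ equal $e^{\Lambda(\alpha)}$. Hence $d_m\ge-\Lambda(\alpha)/\alpha\ge(1-\kappa\alpha)D$. $\square$

## Appendix B. Proof of Lemma 2

Fix $\lambda\in(0,1)$ and $\eta>0$. Represent the samples of arm $i$ as $q(U_1),\dots,q(U_n)$, where $q$ is its quantile function and the $U_t$ are independent uniform variables.

In (2), normalize $P_iu=1$. Then $\bar u=u\circ q$ is a monotone probability density on $(0,1)$. In particular, $\bar u(y)\le g_0(y):=1/\min(y,1-y)$.

Choose $a\in(0,1/2)$ so that the integral of $g_0^\lambda$ outside $[a,1-a]$ is at most $\eta$. Divide $[a,1-a]$ into $N\ge1/(a\eta)$ equal cells. Define a majorant $g\ge\bar u^\lambda$ as follows:

- outside $[a,1-a]$, set $g=g_0^\lambda$;
- on each cell, let $g$ be the supremum of $\bar u^\lambda$, rounded up to a multiple of $\eta$.

On $[a,1-a]$, the function $\bar u^\lambda$ is monotone with values in $[0,1/a]$. Thus $g$ ranges over a finite set $\mathcal G$ that does not depend on $n$. By Jensen's inequality,
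$$
\int g\le\int\bar u^\lambda+\eta+\frac1{aN}+\eta\le1+3\eta.
$$
We obtain the measurable bound $e^{\lambda nc_i}\le\sum_{g\in\mathcal G}\prod_{t\le n}g(U_t)$. Independence and Markov's inequality give
$$
\mathbb P\Big[\sum_ic_i\ge x\Big]\le|\mathcal G|^K(1+3\eta)^{nK}e^{-\lambda nx}.
$$
Take $\frac1n\log$ and let $n\to\infty$, then $\eta\downarrow0$ and $\lambda\uparrow1$. $\square$

## Appendix C. Proof of Theorem 3

We may assume $R_{\mathcal A}>0$. Let $\boldsymbol P$ have unique best arm $1$. For $j\ge2$, let $\boldsymbol P^j$ be obtained by replacing arm $j$ with a law $P_j'$ that makes it uniquely best.

Lemma 1 of Kaufmann, Cappé and Garivier (2016) states that, for any event $\mathcal E$ determined by time $T$,
$$
\mathbb E_{\boldsymbol P}[N_j(T)]\,D(P_j\Vert P_j')
\ge{\rm kl}\big(\mathbb P_{\boldsymbol P}[\mathcal E],\mathbb P_{\boldsymbol P^j}[\mathcal E]\big).
$$
Here $N_j(T)$ counts the draws of arm $j$, and ${\rm kl}(p,q)\ge p\log(1/q)-\log2$ is the binary KL divergence.

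Take $\mathcal E=\{J(T)=1\}$. Its probability under $\boldsymbol P$ tends to one, and it is an error under $\boldsymbol P^j$. Since $\sum_jN_j(T)\le T$,
$$
\frac1{R_{\mathcal A}}\ge\sum_{j=2}^K\frac1{H(\boldsymbol P^j)\,D(P_j\Vert P_j')}.
\tag{6}
$$
Below we take $P_j=F_{\theta_j}$ and $P_j'=F_{\theta_j'}$, abbreviate $D(\theta,\theta')=D(F_\theta\Vert F_{\theta'})$, and fix $\eta>0$.

**Risk measure $H_1$.** Fix an interior point $\theta_1$. For $j=K,\dots,2$ in turn, continuity allows the following two choices.

1. Choose $\theta_j'>\theta_1$ so close to $\theta_1$ that $\delta_j=D(\theta_1,\theta_j')$ satisfies $\delta_j\sum_{i>j}1/D(\theta_i,\theta_j')\le\eta$.
2. Choose $\theta_j<\theta_1$, larger than $\theta_{j+1}$ if $j<K$, such that $D(\theta,\theta_j')/\delta_j\in[(1+\eta)^{-1},1+\eta]$ for all $\theta\in[\theta_j,\theta_1]$.

Then
$$
H_1(\boldsymbol P^j)D(\theta_j,\theta_j')\le(1+\eta)\big[(j-1)(1+\eta)+\eta\big].
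$$
Substitute this in (6) and let $\eta\downarrow0$.

**Risk measure $H_v$.** Put $v_{K+1}=v_K$, and let every $\theta_j'$ equal one interior point $\theta'$. For small $\delta>0$, the intermediate value theorem gives $\theta'>\theta_1>\theta_2\ge\dots\ge\theta_K$ with
$$
D(\theta_1,\theta')=\frac\delta{v_2},\qquad
D(\theta_j,\theta')=\frac{(1+\eta)\delta}{v_{j+1}}\quad(j\ge2).
$$
For $k\ge2$, the $k$-th best arm of $\boldsymbol P^j$ is arm $k-1$ or arm $k$. Its divergence from the best arm is at least $\delta/v_k$, so $H_v(\boldsymbol P^j)\le1/\delta$. Substitute this in (6) and let $\eta\downarrow0$. $\square$

## Appendix D. Proof of Lemma 4

Write $F=P_b$, $G=P_l$ and $d=d_m(G,F)$. We first treat moderate deviations, and then cover large ones by a threshold argument.

### D.1 Moderate deviations

**Lemma 9.** Let $M\ge5m$ and $x\ge c_b+M(c_l+V(b,l))$. If $\delta:=e^x(2/3)^M<1$, then $(1-\delta)d\le x$.

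*Proof.* Throughout, $r$ is admissible and nondecreasing.

*Step 1: bounded test functions.* Let $\rho=(3/2)^{M/m}$. We claim that
$$
-\log Fr^{-m}-m(Gr-1)\le x\qquad\text{whenever }r\le\rho.
\tag{7}
$$
Put $t=\frac mM(r-1)>-\frac15$ and $\psi=t/(1+t)$. This $\psi$ is allowed in (3), and pointwise
$$
M\log(1+\psi)\ge m\log r.
\tag{8}
$$
Indeed, if $t\ge1$, then $1+\psi\ge3/2$, and (8) follows from $r\le\rho$. On the range $t\le1$, the difference of the two sides of (8) has derivative $m/((1+t)(1+2t))-m/r$ in $r$. This derivative has the sign of
$$
r-(1+t)(1+2t)=(r-1)\Big(1-\frac mM(3+2t)\Big).
$$
The last factor is nonnegative. The difference is therefore minimized at $r=1$, where it vanishes.

Using (8), $1-\psi=1/(1+t)$ and (2), we get
$$
\begin{aligned}
MV(b,l)&\ge-Q_b\log r^{-m}-MQ_l\log(1+t)\\
&\ge-c_b-\log Fr^{-m}-Mc_l-M\log(1+Gt).
\end{aligned}
$$
Since $M\log(1+Gt)\le m(Gr-1)$, this proves (7).

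*Step 2: linearization.* Define
$$
\Phi(r)=1-\frac{Fr^{-m}+mGr}{m+1},\qquad\beta=e^{x/(m+1)},\qquad r_0=\rho/\beta.
$$
Then $r_0^{-m}=\delta/\beta<1$. For $r\le r_0$, apply (7) to $\beta r$, and use $-\log z\ge\log\beta+1-\beta z$ with $z=Fr^{-m}$. This gives $\beta(Fr^{-m}+mGr)\ge m+1$, that is,
$$
\Phi(r)\le1-1/\beta\qquad\text{whenever }r\le r_0.
\tag{9}
$$

*Step 3: removing the bound.* For general $r$, set $r_1=\min(r,r_0)$ and $r_2=\max(r/r_0,1)$. Pointwise,
$$
r=r_1+r_0(r_2-1),\qquad r^{-m}=r_1^{-m}+r_0^{-m}(r_2^{-m}-1).
$$
Since $r_2\ge1$ and $r_0\ge r_0^{-m}$, it follows that $\Phi(r)\le\Phi(r_1)+r_0^{-m}\Phi(r_2)$.

By Lemma 1(b), $\sup\Phi=1-A$, where $A=e^{-d/(m+1)}$. Thus (9) gives
$$
1-A\le1-\frac1\beta+\frac\delta\beta(1-A).
$$
Rearranging and applying Bernoulli's inequality,
$$
\frac1A\le1+\frac{\beta-1}{1-\delta}\le\beta^{1/(1-\delta)}.
$$
Taking logarithms proves the lemma. $\square$

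### D.2 Completing the proof

Set $M=m\varepsilon^{-3}$ and $x=c_b+M(c_l+s)$. We may assume that $x$ is finite. We need two facts about half-lines.

First, for every $\tau$,
$$
Q_b(\tau,\infty)-Q_l(\tau,\infty)\le\sqrt{V(b,l)}.
\tag{10}
$$
If the left side is $z>0$, take $\psi=z$ above $\tau$ and $\psi=-z$ elsewhere, passing to a limit if $z=1$. The objective in (3) is then $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$.

Second, for every half-line $B$, the choice $u=1+\mathbf 1_B/P_i(B)$ in (2) gives
$$
Q_i(B)\log\frac1{P_i(B)}\le c_i+\log2.
\tag{11}
$$
If $P_i(B)=0<Q_i(B)$, then $c_i=\infty$, so this case does not arise below.

Let $\tau=\tau_l$. By definition, $Q_l[\tau,\infty)\ge\varepsilon$. Also $Q_b(-\infty,\tau]\ge1-2\varepsilon$, by (10) in case (i) and by $\tau_b\le\tau$ in case (ii).

Every $r$ in (1) satisfies $Fr^{-m}\ge F(-\infty,\tau]\,r(\tau)^{-m}$ and $Gr\ge G[\tau,\infty)\,r(\tau)$. Together with (11), this gives
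$$
d\le\log\frac1{F(-\infty,\tau]}+m\log\frac1{G[\tau,\infty)}
\le\frac{c_b+\log2}{1-2\varepsilon}+\frac m\varepsilon(c_l+\log2).
$$
Since $m\ge1$, it follows that
$$
(1-2\varepsilon)d\le c_b+\frac m\varepsilon c_l+\frac m\varepsilon.
\tag{12}
$$

We finish by distinguishing three cases.

- In case (ii), $Ms=m/\varepsilon$, so the right side of (12) is at most $x$.
- In case (i) with $x\ge m/\varepsilon^2$, the right side of (12) is at most $(1+\varepsilon)x$. The claim follows from $(1-3\varepsilon)(1+\varepsilon)\le1-2\varepsilon$.
- In case (i) with $x<m/\varepsilon^2$, we have $x\le M/10$. Lemma 9 applies with $\delta\le e^{-0.3M}\le\varepsilon^3/0.3\le\varepsilon$. $\square$

## Appendix E. Proof of Theorem 8

We use Cramér's theorem in the following form, which needs no moment assumption (Cerf and Petit, 2011). For the mean $\bar Z_n$ of $n$ independent copies of a real random variable $Z$, and every $x\in\mathbb R$,
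$$
\lim_{n\to\infty}\frac1n\log\mathbb P[\bar Z_n\ge x]=-I_Z(x),
\qquad
I_Z(x)=\sup_{\lambda\ge0}\{\lambda x-\log\mathbb Ee^{\lambda Z}\}.
$$

(a) Label the arms by their true ranks, and fix $\phi$ and $j$. Put $m=j-1$, and let $X$ and $Y$ be transformed rewards of arms $1$ and $j$.

Generate the reward streams in advance and fix $x$. Consider the event that, in each phase with at least $j$ arms, the new samples of arm $1$ average at most $x$ and those of each of arms $2,\dots,j$ average at least $x$. By stochastic ordering and Cramér's theorem, its probability is at least
$$
\exp\{-n_j[I_{-X}(-x)+mI_Y(x)]-o(T)\}.
$$
One of arms $1,\dots,j$ must be removed during these phases. On this event, the first time that any of them has the smallest mean, arm $1$ does too, and it is removed with probability at least $1/K$. Therefore
$$
E_{{\rm SR}_\phi}\le\frac\Gamma{j\,\overline{\log}K},
\qquad
\Gamma=\inf_x\{I_{-X}(-x)+mI_Y(x)\}.
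$$

It remains to show that $\Gamma\le d_m(P_j,P_1)$. We may assume $\Gamma>0$. Fix a finite $\gamma\in(0,\Gamma]$, and let $p(x)=\mathbb P[\bar X_n\le x]$ and $q(x)=\mathbb P[\bar Y_{mn}\ge x]$. Chernoff's bound gives $p(x)q(x)\le e^{-n\gamma}$ for all $x$. Since $q$ is nonincreasing, $\bar X_n\le\bar Y_{mn}$ implies $p(\bar X_n)q(\bar Y_{mn})\le e^{-n\gamma}$.

The two factors are independent, and each stochastically dominates a uniform variable. Hence
$$
\mathbb P[\bar X_n\le\bar Y_{mn}]\le(1+n\gamma)e^{-n\gamma}.
$$
Cramér's theorem for $Z=\frac1m\sum_{t=1}^mY_t-X$ at zero now gives
$$
\gamma\le\sup_{\lambda\ge0}\{-\log P_1e^{-\lambda\phi}-m\log P_je^{\lambda\phi/m}\}\le d_m(P_j,P_1).
$$
The last step takes $r=e^{\lambda\phi/m}$ and uses the first paragraph of Appendix A.

(b) Take $m=j$ in Theorem 6. Since $0.8j\le k_j\le j$, Lemma 1(a) and part (a) give
$$
w_j\gamma_j\ge\frac{0.56}{30001}\cdot\frac{d_{k_j-1}(P_{(k_j)},P_{(1)})}{k_j}
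\ge\frac{0.56}{30001}\,\overline{\log}K\cdot E^*_{\rm SR}.
$$
Also $W=\overline{\log}K+2\le3\,\overline{\log}K$. Thus $c=6\cdot10^{-6}$ suffices.

(c) Part (a) and Lemma 1(a) give $E^*_{\rm SR}\le1/(H_v\,\overline{\log}K)$. Theorem 7 gives $E_{\rm OR}\ge1/(H_v(L_K+7C\kappa))$. The claim follows from $L_K\le\overline{\log}K+\frac12$. $\square$

## Appendix F. Technical limitations

- All exponents take $T\to\infty$ with $K$ fixed. The constants are very large, so the results establish asymptotic optimality in $K$ and give no useful numerical guarantee at practical sizes. We report no experiments.
- Theorem 5 uses the stochastic ordering of all arms, and not only the dominance of the best arm.
- Theorem 7 requires a monotone likelihood ratio. For other ordered instances, such as Cauchy location families, Theorems 6 and 8(a,b) still apply, but we do not claim the KL constant.
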